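\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem*}{Problem}
\newcommand{\M}{\mathbf{M}}

\title{Dividing Bads is Hard for Simple Reasons:\\
Short Proofs of Hardness and Existence for\\ Competitive Division of Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider competitive equilibria for divisible chores with linear disutilities, where no agent may be given a chore whose disutility reaches a threshold. Chaudhury, Garg, McGlaughlin and Mehta (2020) proved that deciding existence is strongly NP-hard, that two graph conditions guarantee existence in the exchange model, and that finding an exchange equilibrium under these conditions is PPAD-hard.

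We give short proofs of all three theorems. The PPAD-hardness proof starts from the same polymatrix problem as theirs, but has no amplification layers. It uses one chore per pure strategy, and its correctness comes down to one inequality. It also covers inverse-polynomial errors in market clearing. The existence proof is one application of Kakutani's theorem on a product of simplices. The NP-hardness proof uses equal earnings and a single disutility value below the threshold, and it tolerates any constant-factor error in market clearing.
\end{abstract}

\section{Introduction}

In chore division, divisible chores have to be shared among agents whose costs are linear. A competitive equilibrium does this by putting a wage on each chore. Every agent must earn a certain sum, she earns it from the chores that hurt her least per unit of money, and all the work gets done. In the exchange model this sum is the value of the chores she owns. In the Fisher model it is fixed in advance.

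For goods with linear utilities, even the exchange model has a strongly polynomial algorithm~\cite{GV19}. For chores, the equilibria can form a disconnected set~\cite{BMSY17}. Chaudhury, Garg, McGlaughlin and Mehta~\cite{CGMM20} asked for an equilibrium in which nobody does a chore that costs her $\tau$ or more per unit. They proved that existence is NP-hard to decide, gave sufficient conditions for it, and proved that finding an exchange equilibrium under those conditions is PPAD-hard. The last proof passes a tiny price difference through logarithmically many layers of agents and chores, each of which enlarges it by a factor of $3/2$.

The following example suggests a more direct route. There are two chores $b,b'$ with unit supply. One agent has disutilities $(1,2)$ and must earn $1+\sigma$. Another has disutilities $(2,1)$ and must earn $1-\sigma$. Between them is a \emph{ladder} of $N$ agents who must earn $1/N$ each, with disutilities
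\[
\Bigl(1+\frac{t-1/2}{N},\ \ 2-\frac{t-1/2}{N}\Bigr),\qquad t=1,\dots,N.
\]
For $\sigma=0$, each of the price vectors $(1+t/N,\,2-t/N)$, $0\le t\le N$, is an equilibrium: raising the price of $b$ by $1/N$ attracts exactly one more ladder agent, who absorbs the raise. For $1/(2N)<\sigma<1$, every price above $1$ attracts too much work to $b$, and only the prices $(1,2)$ survive. Thus an arbitrarily small shift in earnings can force the prices to an end of their range.

\medskip
\noindent\textbf{Question.} Can this effect encode a game directly, without amplification layers?
\medskip

We show that it can, and this gives a short proof of the PPAD-hardness theorem. We also give short proofs of the other two theorems of~\cite{CGMM20}. The proofs rely on the NP-hardness of 3-SAT, Kakutani's theorem, and the PPAD-hardness of polymatrix games. All three are also starting points of~\cite{CGMM20}, and no lemma of that paper is used.

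\subsection{Model and Notation}\label{sec:model}

An instance has a set $A$ of agents, a set $B$ of $m$ chores, disutilities $d(a,b)>0$, endowments $w(a,b)\ge0$, and a threshold $\tau$. Chore $b$ is \emph{allowed} for agent $a$ if $d(a,b)<\tau$. Every chore has a positive supply $s(b)=\sum_a w(a,b)$. At prices $p$, the \emph{earning} of agent $a$ is $e(a)=\sum_b w(a,b)p(b)$.

\begin{problem*}[Chore Division]
Given an instance, find prices $p(b)>0$ and amounts $X(a,b)\ge0$ such that
\begin{itemize}
\item[\textup{(E1)}] if $X(a,b)>0$, then $b$ is allowed for $a$ and minimizes $d(a,b)/p(b)$ among her allowed chores;
\item[\textup{(E2)}] $\sum_b X(a,b)p(b)=e(a)$ for every agent $a$;
\item[\textup{(E3)}] $\sum_a X(a,b)=s(b)$ for every chore $b$.
\end{itemize}
\end{problem*}

A solution is a \emph{competitive equilibrium}, or just an equilibrium. For $\gamma\in(0,1]$, a \emph{$\gamma$-equilibrium} satisfies (E1), (E2) and $\gamma s(b)\le\sum_aX(a,b)\le s(b)/\gamma$. In terms of the money $f(b)=p(b)\sum_aX(a,b)$ earned from $b$, the last condition reads
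\begin{equation}\label{eq:money}
\gamma\, s(b)p(b)\ \le\ f(b)\ \le\ s(b)p(b)/\gamma .
\end{equation}
In the exchange model, scaling all prices by a positive number preserves these conditions. In the variant with \emph{fixed earnings}, the numbers $e(a)$ are part of the input and all supplies are $1$. \emph{Equal earnings} means that $e(a)=1$ for all $a$.

\paragraph{Chores that are not allowed.}
Condition (E1) ignores these chores. This agrees with the optimal bundles of~\cite[Section~1.2.2]{CGMM20} and with the later papers~\cite{CGMM22a,CGMM22b}, where their disutility is infinite. Read literally, the problem statement in~\cite{CGMM20} takes the minimum in (E1) over all chores. We call this the \emph{strict reading}. Our two hardness theorems hold under both readings. The existence theorem, here and in~\cite{CGMM20}, needs (E1) as written above.\footnote{Take two agents and two chores, with $d(a_i,b_i)=1$ and the other two disutilities equal to $\tau=2$. Let $a_2$ own one unit of $b_1$, and let $a_1$ own three units of $b_2$. Conditions 1 and 2 below hold. But (E2) and (E3) force $p(b_1)=3p(b_2)$, and then $a_2$ violates the strict reading.}

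\subsection{Technical Overview}

\subsubsection{NP-Hardness of Deciding Existence}

\begin{theorem}\label{thm:np}
Fix any $\gamma\in(0,1]$. For chore division with equal earnings, it is strongly NP-hard to distinguish instances that have an equilibrium from instances that have no $\gamma$-equilibrium. This holds even if every allowed pair has disutility $1$.
\end{theorem}

The corresponding result of~\cite{CGMM20} covers $\gamma>11/12$. As there, the agents of an unsatisfied clause have too little earning to support the price that is needed. We represent truth by a large price gap: true literals are cheap and false literals are expensive. No fine balancing of earnings or disutilities is then required.

\subsubsection{Existence under the Sufficiency Conditions}

The conditions of~\cite{CGMM20} are as follows.

\medskip
\noindent\textbf{Condition 1.} The agents and the chores are partitioned into nonempty sets $A_1,\dots,A_K$ and $B_1,\dots,B_K$, and each agent of $A_k$ is allowed exactly the chores of $B_k$.

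\smallskip
\noindent\textbf{Condition 2.} Draw an arc $k\to k'$ if \emph{every} chore of $B_{k'}$ is owned in positive amount by an agent of $A_k$. The resulting digraph on $[K]$ is strongly connected.
\medskip

Let \textbf{Condition 2$'$} be the weaker condition in which ``every chore'' is replaced by ``some chore''.

\begin{theorem}\label{thm:exist}
Every exchange instance that satisfies Conditions 1 and 2$\,'$ has an equilibrium. In particular, Conditions 1 and 2 suffice.
\end{theorem}

The proof in~\cite{CGMM20} restricts prices to a set on which the earnings of each $A_k$ equal the value of $B_k$. It needs a second, inner fixed point to return to this set after each price update. We keep the total value of each $B_k$ and the relative prices within it as separate coordinates. The balance equations then have to hold only at the fixed point.

\subsubsection{PPAD-Hardness under the Sufficiency Conditions}

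\begin{theorem}\label{thm:ppad}
Finding an equilibrium of an exchange instance that satisfies Conditions 1 and 2 is PPAD-hard. This holds even if each agent is allowed two chores, with disutilities in $[1,2]$, and owns a positive amount of every chore. On these instances, finding a $\bigl(1-\frac1{15m^2}\bigr)$-equilibrium is also PPAD-hard.
\end{theorem}

\paragraph{Sketch of the reduction.}
Each player of a two-strategy polymatrix game gets one copy of the example above. The agents of each copy jointly own the same bundle, so all pairs of chores have the same total price, which we scale to $3$. Subtracting $1$ from each price gives a mixed strategy profile. We choose the endowments of the two end agents so that $\sigma$ is proportional to the payoff difference between the player's strategies. The ladder then forces a noticeably worse strategy to have probability zero.

For $n$ players, the instance in~\cite{CGMM20} has $\Theta(n\log n)$ chores. Its analysis propagates equal price sums through the layers and proves an amplification lemma by cases. Our instance has $2n$ chores, equal price sums are immediate, and there is nothing to amplify. In return we use $O(n^3)$ agents instead of $O(n^2)$.

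\subsection{Further Related Work}

The closest work is~\cite{CGMM20} and two later papers by its authors. In~\cite{CGMM22a}, existence is proved under Condition 1 and strong connectivity of a graph on the agents, again with nested fixed points. That hypothesis implies Condition 2$'$. In~\cite{CGMM22b}, PPAD-hardness is extended to inverse-polynomial errors. We know of no other proofs of the three theorems.

Several of our ingredients are borrowed. Encoding a player by two items with a bounded price ratio, and payoffs by endowments, follows~\cite{CGMM20} and goes back to work on goods~\cite{CDDT09,VY11,CPY17}. Each amplification layer in~\cite{CGMM20} has an indifferent agent between two opposed agents, which can be seen as a ladder with one rung. Shah~\cite{Shah} uses one agent per threshold on a fine grid in a different reduction, for indivisible chores. The price-setting step in Section~\ref{sec:exist} is the classical device of Arrow and Debreu~\cite{AD54}, and the balance equations there come from~\cite{CGMM20}.

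For fixed earnings with all pairs allowed, exact equilibrium computation was recently shown to be CLS-complete~\cite{KMN26,LMTYZ26}. Both reductions approximate quadratic functions by piecewise-linear ones, which is similar in spirit to the staircase formed by our ladder.

\paragraph{Organization of the Paper.}
Sections~\ref{sec:np}, \ref{sec:exist} and~\ref{sec:ppad} prove Theorems~\ref{thm:np}, \ref{thm:exist} and~\ref{thm:ppad}. They can be read independently. Section~\ref{sec:ppad} uses Section~\ref{sec:exist} only to know that its instances have solutions.

\section{Complexity of Deciding Whether an Equilibrium Exists}\label{sec:np}

Fix an integer $L>6/\gamma^2$. Given a 3-SAT formula, create one chore for each literal $v$ or $\neg v$, and one chore for each clause. Create the following agents:
\begin{itemize}
\item for each literal $\ell$, one \emph{literal agent}, who is allowed only $\ell$;
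\item for each variable $v$, $L$ \emph{variable agents}, who are allowed $v$ and $\neg v$;
\item for each clause $C$ and literal $\ell\in C$, one agent $(C,\ell)$, who is allowed $C$ and $\ell$.
\end{itemize}
All earnings, supplies and allowed disutilities are $1$. The other disutilities equal $\tau=|A|$. So (E1) says that an agent works only on her highest-priced allowed chores.

\begin{lemma}\label{lem:sound}
If the instance has a $\gamma$-equilibrium, then the formula is satisfiable.
\end{lemma}

\begin{proof}
Call a literal \emph{cheap} if its price is at most $3/\gamma$. The agents of variable $v$ earn $L$ from $v$ and $\neg v$, so \eqref{eq:money} gives $p(v)+p(\neg v)\ge\gamma L>6/\gamma$. Hence $v$ and $\neg v$ are not both cheap, and some assignment makes all cheap literals true.

At most three agents are allowed a clause $C$, so \eqref{eq:money} gives $p(C)\le3/\gamma$. Some agent $(C,\ell)$ does work on $C$, and therefore $p(\ell)\le p(C)$. Thus every clause contains a cheap literal.
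\end{proof}

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, then the instance has an equilibrium, even under the strict reading.
\end{lemma}

\begin{proof}
Fix a satisfying assignment and send each agent to one chore. A literal agent goes to her literal. A variable agent goes to the false literal of her variable. Agent $(C,\ell)$ goes to $C$ if $\ell$ is true, and to $\ell$ otherwise. Price each chore at the number of agents sent to it, and let them share it equally.

True literals now have price $1$, clauses have prices in $[1,3]$, and false literals have prices above $L>3$. So every agent is at a highest-priced allowed chore, and (E1)--(E3) hold. All prices lie in $[1,\tau]$. Hence allowed pairs have $d(a,b)/p(b)\le1$ and all other pairs have $d(a,b)/p(b)\ge1$, which gives the strict reading.
\end{proof}

The instance has polynomial size and its numbers are polynomially bounded integers, so the two lemmas prove Theorem~\ref{thm:np}. The hardness carries over to the exchange model if each agent is given a $1/|A|$ share of every chore.

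\section{Existence of Equilibrium under the Sufficiency Conditions}\label{sec:exist}

We use Kakutani's theorem~\cite{Kak41}: a correspondence $\phi$ from a nonempty compact convex set $S\subseteq\mathbb R^D$ to itself, with nonempty convex values and a closed graph, has a point $u\in\phi(u)$.

Assume Conditions 1 and 2$'$. Measure each chore in units of its supply, keeping the same allowed pairs, so that $s(b)=1$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest disutilities of allowed pairs, and put $\eta=d_{\min}/(2m\,d_{\max})$.

\paragraph{The domain.}
Let $S$ consist of the triples $(t,q,y)$ in which
\begin{itemize}
\item $t$ is a probability vector on $[K]$, giving the total price of each $B_k$;
\item $q$ is a probability vector on each $B_k$ with all entries at least $\eta$, giving relative prices;
\item for each $a\in A_k$, $y_a$ is a probability vector on $B_k$, giving the split of her earning.
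\end{itemize}
Since $\eta<1/m$, this is a product of nonempty simplices. For $b\in B_k$ and $a\in A$, put
\[
p(b)=t_kq_b,\qquad e(a)=\sum_{b'\in B}w(a,b')p(b'),\qquad z_b=p(b)-\sum_{a'\in A_k}e(a')\,y_{a'b}.
\]
Thus $z_b$ is the value of the part of $b$ left undone. Unit supplies give $\sum_ae(a)=\sum_bp(b)=1$.

\paragraph{The correspondence.}
Let $\phi(t,q,y)$ be the set of $(t',q',y')\in S$ such that, for every $k$,
\begin{itemize}
\item[(a)] $t'_k=\sum_{a\in A_k}e(a)$;
\item[(b)] the part of $q'$ on $B_k$ maximizes $\sum_{b\in B_k}q'_bz_b$ over its simplex;
\item[(c)] for each $a\in A_k$, $y'_a$ maximizes $\sum_{b\in B_k}y'_{ab}\,q_b/d(a,b)$ over its simplex.
\end{itemize}
Rule (a) is a continuous map into the probability simplex. Rules (b) and (c) maximize linear functions over fixed simplices, with coefficients continuous in $(t,q,y)$. So $\phi$ has nonempty convex values and a closed graph, and it has a fixed point. The next lemma therefore proves Theorem~\ref{thm:exist}.

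\begin{lemma}
At a fixed point of $\phi$, the prices $p$ are positive. They form an equilibrium together with $X(a,b)=e(a)y_{ab}/p(b)$ for allowed pairs and $X(a,b)=0$ for all others.
\end{lemma}

\begin{proof}
Suppose that $k\to k'$ is an arc and $t_{k'}>0$. Then all chores of $B_{k'}$ have positive prices, and an agent of $A_k$ owns part of one of them. By (a), $t_k>0$. Some entry of $t$ is positive, so strong connectivity makes all entries positive. Hence $p>0$.

Fix $k$. By (a), $\sum_{b\in B_k}z_b=t_k-\sum_{a\in A_k}e(a)=0$. We claim that $z_b\ge0$ for each $b\in B_k$.
\begin{itemize}
\item If $q_b>\eta$, then (b) gives $z_b=\max_{b'\in B_k}z_{b'}\ge0$.
\item If $q_b=\eta$, choose $b'\in B_k$ with $q_{b'}\ge1/m$. Every $a\in A_k$ has
$q_b/d(a,b)\le1/(2m\,d_{\max})<q_{b'}/d(a,b')$.
By (c), $y_{ab}=0$ for all these agents, so $z_b=p(b)\ge0$.
\end{itemize}
Nonnegative numbers with sum zero all vanish, so $z=0$. This is (E3). Condition (E2) holds because $y_a$ sums to $1$. Condition (E1) follows from (c), because $p$ is a positive multiple of $q$ on each $B_k$.
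\end{proof}

\begin{remark}\label{rem:rational}
For rational data, a standard argument gives an equilibrium of polynomial bit length. Take any equilibrium, and permit only the pairs in the support of its allocation, requiring each of them to satisfy \textup{(E1)}. These requirements, \textup{(E2)}, \textup{(E3)} and $p\ge1$ are linear in the prices and the payments $p(b)X(a,b)\ge0$. They are feasible after scaling, and any vertex of the feasible set is an equilibrium.
\end{remark}

\section{PPAD-Hardness of Finding an Equilibrium}\label{sec:ppad}

In a polymatrix game with $n$ players, player $i$ has the two strategies $2i-1$ and $2i$. For $c\in[2n]$, let $\bar c$ be the other strategy of the same player. A \emph{strategy vector} is an $x\in\mathbb R^{2n}_{\ge0}$ with $x_c+x_{\bar c}=1$ for all $c$. Given a payoff matrix $\M$, the \emph{regret} of $c$ is the payoff of $\bar c$ minus the payoff of $c$:
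\[
r_c(x)=\sum_{j\in[2n]}\Delta_{cj}\,x_j,\qquad\text{where }\Delta_{cj}=\M_{j,\bar c}-\M_{j,c}.
\]
Chen, Paparas and Yannakakis~\cite{CPY17} proved that the following problem is PPAD-hard.

\begin{problem*}[Polymatrix Game]
Given a rational matrix $\M\in[0,1]^{2n\times2n}$, find a strategy vector $x$ such that $r_c(x)\le1/n$ whenever $x_c>0$.
\end{problem*}

\subsection{Agents and Chores}

Put $N=4n^2$ and $G_{cj}=2\Delta_{cj}-\Delta_{c\bar\jmath}$. Then $|G_{cj}|\le3$ and $G_{\bar cj}=-G_{cj}$.

Create one chore $b_c$ for each $c\in[2n]$. For each player $i$, create a group $A_i$ of $N+2$ agents who are allowed exactly $b_{2i-1}$ and $b_{2i}$. Their disutility for every other chore is $\tau=4$.

\begin{itemize}
\item \textbf{Ladder agents.} For each $t\in[N]$, one agent has disutility $1+\frac{t-1/2}{N}$ for $b_{2i-1}$ and $2-\frac{t-1/2}{N}$ for $b_{2i}$. She owns one unit of each of the $2n$ chores.
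\item \textbf{End agents.} For each $c\in\{2i-1,2i\}$, agent $a_c$ has disutility $1$ for $b_c$ and $2$ for $b_{\bar c}$. She owns $N+n^2G_{cj}$ units of $b_j$, for every $j\in[2n]$.
\end{itemize}

The two allowed disutilities of every agent sum to $3$. For either chore of a group, the disutilities of its ladder agents are the numbers $1+\frac{t-1/2}{N}$, $t\in[N]$, in some order. Each group owns exactly $3N$ units of every chore, so every chore has supply $s=3nN$.

Condition 1 holds by construction. All endowments are positive, so Condition 2 holds as well.

\subsection{Equilibrium Prices Solve the Game}

Take an equilibrium, write $p_c=p(b_c)$, and scale the prices so that $\sum_cp_c=3n$. Every ladder agent then earns $3n$. Define
\[
x_c=p_c-1 .
\]

\begin{lemma}\label{lem:strategy}
The vector $x$ is a strategy vector. Every agent $a$ with $d(a,b_c)<1+x_c$ works only on $b_c$.
\end{lemma}

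\begin{proof}
A group earns $3N\cdot3n=3s$ in total. It does all of its own two chores and nothing else, so $s(p_c+p_{\bar c})=3s$. Thus $p_c+p_{\bar c}=3$, that is, $x_c+x_{\bar c}=1$.

Consider an agent of this group, with disutility $\delta$ for $b_c$. The difference between her two ratios is
\[
\frac{\delta}{p_c}-\frac{3-\delta}{3-p_c}=\frac{3(\delta-p_c)}{p_c(3-p_c)} .
\]
By (E1), she works only on $b_c$ if $\delta<p_c$, and she avoids $b_c$ if $\delta>p_c$. Somebody works on $b_c$ and all disutilities are at least $1$, so $p_c\ge1$, that is, $x_c\ge0$. Agents of other groups have $d(a,b_c)=4>p_c$, so the second claim does not concern them.
\end{proof}

\begin{lemma}\label{lem:earning}
Agent $a_c$ earns $3nN+3n^2r_c(x)$.
\end{lemma}

\begin{proof}
Her earning is $N\sum_jp_j+n^2\sum_jG_{cj}p_j$, and the first term is $3nN$. Since $2(1+x_j)-(1+x_{\bar\jmath})=3x_j$, the sum in the second term is
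\begin{equation}\label{eq:linear}
\sum_jG_{cj}(1+x_j)=\sum_j\Delta_{cj}\bigl(2(1+x_j)-(1+x_{\bar\jmath})\bigr)=3r_c(x).
\end{equation}
This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:regret}
If $x_c>0$, then $r_c(x)\le1/(2n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:strategy}, agent $a_c$ works only on $b_c$. So does one ladder agent for each $t\in[N]$ with $t-\frac12<Nx_c$. As $0<x_c\le1$, there are $\lceil Nx_c-\frac12\rceil$ such $t$. These agents cannot earn more than is paid for $b_c$, so
\begin{equation}\label{eq:key}
e(a_c)+3n\bigl(Nx_c-\tfrac12\bigr)\ \le\ f(b_c).
\end{equation}
Substitute $e(a_c)=3nN+3n^2r_c(x)$ and $f(b_c)=sp_c=3nN(1+x_c)$. All terms containing $N$ cancel, leaving $3n^2r_c(x)\le3n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppad} for exact equilibria]
The instance is built in polynomial time and has the stated form. It has an equilibrium by Theorem~\ref{thm:exist}, and one of polynomial bit length by Remark~\ref{rem:rational}. By Lemmas~\ref{lem:strategy} and~\ref{lem:regret}, every equilibrium gives a solution $x$ of the game.

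The strict reading has the same equilibria on this instance. Indeed, the scaled prices lie in $[1,2]$, so allowed pairs have $d(a,b)/p(b)\le2$ and all other pairs have $d(a,b)/p(b)\ge2$.
\end{proof}

\subsection{Approximate Equilibria}

The PPAD-hardness theorem of~\cite{CGMM20} is now proved. The spare factor of $2$ in Lemma~\ref{lem:regret} gives the approximate version on the same instance.

\begin{proof}[Proof of Theorem~\ref{thm:ppad} for approximate equilibria]
Let $\varepsilon=1/(15m^2)=1/(60n^2)$ and $\gamma=1-\varepsilon$. Take a $\gamma$-equilibrium with $\sum_cp_c=3n$. Each ladder agent still earns $3n$ and each group earns $3s$. By \eqref{eq:money}, the number $\lambda_c=(p_c+p_{\bar c})/3$ lies in $[\gamma,1/\gamma]$.

Define $x_c=p_c/\lambda_c-1$, so that $x_c+x_{\bar c}=1$. An agent's choices depend only on the ratio of her two prices, and every chore is still worked on. So the second paragraph of the proof of Lemma~\ref{lem:strategy} applies with $1+x_c$ in place of $p_c$. Hence that lemma and \eqref{eq:linear} remain valid, and so does \eqref{eq:key} when $x_c>0$.

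For all $j$ we have $|p_j-(1+x_j)|\le2(1/\gamma-1)\le3\varepsilon$. Using $\sum_j|G_{cj}|\le6n$, $\gamma^{-2}\le1+3\varepsilon$ and $s=12n^3$, we get
\begin{align*}
e(a_c)&\ \ge\ 3nN+3n^2r_c(x)-18n^3\varepsilon,\\
f(b_c)&\ \le\ s(1+x_c)/\gamma^2\ \le\ 3nN(1+x_c)+72n^3\varepsilon .
\end{align*}
If $x_c>0$, then \eqref{eq:key} gives $3n^2r_c(x)\le3n/2+90n^3\varepsilon=3n$. Thus $r_c(x)\le1/n$, and $x$ solves the game.
\end{proof}

\begin{remark}
The approximation in~\cite{CGMM22b} keeps \textup{(E3)} exact and lets each agent earn within a factor $1\pm\varepsilon$ of $e(a)$. Rescaling each bundle to restore \textup{(E2)} turns such a solution into a $(1-\varepsilon)$-equilibrium. So Theorem~\ref{thm:ppad} covers that notion too.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AD54}
K.~J. Arrow and G.~Debreu.
Existence of an equilibrium for a competitive economy.
\emph{Econometrica} 22(3), 1954.

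\bibitem{BMSY17}
A.~Bogomolnaia, H.~Moulin, F.~Sandomirskiy and E.~Yanovskaya.
Competitive division of a mixed manna.
\emph{Econometrica} 85(6), 2017.

\bibitem{CGMM20}
B.~R. Chaudhury, J.~Garg, P.~McGlaughlin and R.~Mehta.
Dividing bads is harder than dividing goods: On the complexity of fair and efficient division of chores.
arXiv:2008.00285, 2020.

\bibitem{CGMM22a}
B.~R. Chaudhury, J.~Garg, P.~McGlaughlin and R.~Mehta.
On the existence of competitive equilibrium with chores.
In \emph{ITCS}, LIPIcs 215, 41:1--41:13, 2022.

\bibitem{CGMM22b}
B.~R. Chaudhury, J.~Garg, P.~McGlaughlin and R.~Mehta.
Competitive equilibrium with chores: Combinatorial algorithm and hardness.
In \emph{EC}, 2022. arXiv:2205.11363.

\bibitem{CDDT09}
X.~Chen, D.~Dai, Y.~Du and S.-H. Teng.
Settling the complexity of Arrow--Debreu equilibria in markets with additively separable utilities.
In \emph{FOCS}, 2009. arXiv:0904.0644.

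\bibitem{CPY17}
X.~Chen, D.~Paparas and M.~Yannakakis.
The complexity of non-monotone markets.
\emph{Journal of the ACM} 64(3), 2017. See Sections 2.4 and 7 of arXiv:1211.4918.

\bibitem{GV19}
J.~Garg and L.~A. V\'egh.
A strongly polynomial algorithm for linear exchange markets.
In \emph{STOC}, 2019.

\bibitem{Kak41}
S.~Kakutani.
A generalization of Brouwer's fixed point theorem.
\emph{Duke Mathematical Journal} 8(3), 1941.

\bibitem{KMN26}
C.~Kroer, R.~Mehta and T.~Nan.
The complexity of computing a competitive equilibrium in Fisher markets with chores.
arXiv:2611.11556, 2026.

\bibitem{LMTYZ26}
Q.~Liu, S.~Ma, Y.~Tao, M.~Yang and W.~Zheng.
Competitive equilibrium for linear chores is CLS-complete.
arXiv:2611.06589, 2026.

\bibitem{Shah}
N.~Shah.
Computing fair and efficient allocations of indivisible chores is PPAD-complete.
arXiv:2612.40895.

\bibitem{VY11}
V.~V. Vazirani and M.~Yannakakis.
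Market equilibrium under separable, piecewise-linear, concave utilities.
\emph{Journal of the ACM} 58(3), 2011.

\end{thebibliography}
\end{document}
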